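\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,times,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\rr}{\mathfrak{r}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\LPT}{\textsc{Loc-PT}}
\allowdisplaybreaks

\title{Federated Best Arm Identification without a Server:\\
The Optimal Trade-off between Rounds and Stopping Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

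\begin{document}
\maketitle

\begin{abstract}
We consider fixed-confidence best arm identification by $M$ heterogeneous clients. Each client holds a subset of the arms, and the value of an arm is the average of its means over its holders. Chen, Karthik, Tan and Chee gave an instance-specific lower bound on the stopping time, and came arbitrarily close to twice this bound using a central server that solves a network-wide eigenvector problem. We determine the cost of doing without the server. Suppose that clients communicate only with those that share an arm with them, and let $\alpha^*$ be the smallest multiplicative gap to the lower bound that is attainable in $R$ rounds as the error probability vanishes. In the worst case over overlap patterns, $\alpha^*=\Theta(M^{1/(2R-4)})$ for every $R\ge3$, and $\alpha^*-1=\Theta(R^{-2}\log^2(M/R))$ for $\log M\le R\le cM$. Thus a gap of $1+\epsilon$ takes $\Theta(\log M/\sqrt\epsilon)$ rounds. A server that sees all the data but broadcasts only $M^{0.99}$ bits saves at most a constant factor in rounds. For each individual pattern of bounded degree we also determine the whole trade-off curve, up to constant factors on its two axes. In particular, a family of such patterns can approach optimality in a number of rounds independent of its size if and only if its overlap graphs have Yu's Property~A.
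\end{abstract}

\section{Introduction}
In fixed-confidence best arm identification, a learner samples arms until it can name the best one with error probability at most $\delta$. The least possible expected time grows like a constant times $\log(1/\delta)$, and attaining the constant requires sampling in instance-dependent proportions \cite{GK}. When many clients share the sampling, the right proportions at one client may depend on the data of all the others. This paper is about the amount of communication that this dependence forces.

\subsection{Problem Setup and Objective}
We use the bandit model of Chen, Karthik, Tan and Chee \cite{CKTC}. Client $m\in[M]$ holds a subset $S_m$ of $K$ arms, and arm $i\in S_m$ gives it unit-variance Gaussian observations with mean $\mu_{i,m}$. The value $\mu_i$ of arm $i$ is the average of $\mu_{i,m}$ over the holders of $i$. Every client must find the most valuable arm in its own subset.

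Chen et al.\ showed that this takes expected time at least $c^*(v)\log(1/(4\delta))$ on an instance $v$. Their algorithm is asymptotically within a factor $2(1+\lambda)$ of the bound and takes $O(\log_{1+\lambda}\log(1/\delta))$ rounds. It relies on a server that broadcasts a $K$-dimensional \emph{global vector}, obtained as an eigenvector of a matrix built from the whole network. They asked how the number of rounds must depend on the multiplicative gap $\alpha$, and what the effects of heterogeneity are.

Their model has a special feature. The \emph{answer} of a client is determined by its neighbours, namely the clients that share an arm with it. The \emph{optimal allocation} is not. So the server is dispensable for pooling the evidence, and its real task is to divide the work. We let the neighbours communicate directly, and ask how many rounds they need to be within a factor $\alpha$ of $c^*(v)\log(1/\delta)$, as a function of $\alpha$ and of the subsets $S_m$.

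\subsection{Motivating Examples}
\textbf{Clinics with overlapping formularies:} A clinic wants the treatment with the best average effect among those that it offers. It has reason to exchange results with the other clinics that offer one of these treatments. There may be no body that collects the results for all treatments, and each exchange may take weeks.

\textbf{A busy client:} Suppose that $d$ arms must each be estimated with variance at most $1/t$. One client holds all of them, and each arm has $d-1$ further holders with nothing else to do. If the holders of an arm share its pulls equally, the busy client needs time $t$. If it pulls each arm $2t/d^2$ times and the others pull theirs $2t/d$ times, everyone finishes in time $2t/d$. Since $M\approx d^2$, coordination gains a factor of order $\sqrt M$. But the helpers may be busy themselves, their own helpers may or may not be, and so on. The question is how far a client has to look.

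\subsection{Contributions}
\begin{itemize}[leftmargin=*]
\item We determine the worst-case trade-off between rounds and stopping time, up to universal constants (Theorem~\ref{thm:main}). The number of rounds is $\Theta(1+\log M/\log\alpha)$ for $\alpha\ge2$, and $\Theta(\log M/\sqrt{\alpha-1})$ for $\alpha\le 2$. The benchmark is the exact constant $c^*(v)$, so the factor $2$ of \cite{CKTC} disappears along with the server.
\item We characterise the trade-off for every overlap pattern of bounded degree by one geometric quantity, the \emph{localisation profile}. On rings, grids and planar networks, a gap of $1+\epsilon$ takes $\Theta(1/\sqrt\epsilon)$ rounds however large the network is. On expanders it takes $\Theta(\log M)$ rounds for every small $\epsilon$. The main difficulty is to produce a hard instance on an arbitrary given pattern, which we do by a fixed-point argument.
\item We show that the global vector cannot be compressed. A constant gap in a constant number of rounds requires a broadcast of $\Omega(M)$ bits, even from a server that sees everything, and $O(M\log M)$ bits suffice. With $M^{1-\Omega(1)}$ bits, the number of rounds has the same order as with no server.
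\item The square root comes from a gluing inequality (Proposition~\ref{prop:glue}). When clients average locally optimal allocations with slightly different weights, the loss is of \emph{second} order in the difference.
\end{itemize}

\subsection{Related Works}
\textbf{Federated bandits:} Averaging the means over clients goes back to \cite{SS,ZZLL}. The second of these works studies regret under gossip on a graph. Best arm identification with a server is treated in \cite{MHP,RKT,CKTC}. R\'eda, Vakili and Kaufmann \cite{RVK} allow general averaging weights and minimise the total number of pulls. They note that their relaxed allocation problem separates over the arms. The stopping time is a maximum over clients, and it does not separate in this way.

\textbf{Collaborative and batched bandits:} We measure time as in the collaborative model of \cite{TZZ}. The round lower bounds of \cite{TZZ,TD} arise because the scale of the gaps is unknown. They vanish as $\delta\to0$, where three batches suffice for asymptotic optimality \cite{Jin}. Our algorithm follows the scheme of \cite{Jin}: take a pilot sample, plan, and test. Our lower bounds have a different cause, and they persist as $\delta\to0$.

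\textbf{Local computation and coarse geometry:} Averaging local optima solves covering and packing linear programs in $O(\log n/\epsilon)$ rounds \cite{KMW}, and gives an approximation scheme for max-min linear programs on graphs of bounded growth \cite{FKMS}. Expanders and edge subdivision are established tools for local lower bounds \cite{GS,CL}. Broadcasts from an all-seeing coordinator are studied in \cite{Cum}. The second-order loss in our gluing inequality is an analogue of the IMS localisation formula \cite{CFKS}. Property~A is due to Yu \cite{Yu}, and Sako \cite{Sako} proved that it is equivalent to the localisation of operator norms; see also \cite{Elek}. Our characterisation is a quantitative statistical counterpart of Sako's theorem, and the separation argument in Lemma~\ref{lem:measure} is modelled on these works. We know of no earlier bounds on the number of rounds needed to compute a near-optimal sampling allocation locally in this model.

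\section{Notations and Preliminaries}
Throughout, $L\coloneqq\log(1/\delta)$ and $x_+\coloneqq\max\{x,0\}$. Vector norms are Euclidean. The symbols $c,C$ denote positive universal constants, and $c_D,C_D$ depend only on $D$. Their values may change from line to line.

An \emph{overlap pattern} is a tuple $\cS=(S_m)_{m\in[M]}$ of subsets that cover $[K]$, with $|S_m|\ge2$. Let $\cM_i\coloneqq\{m:i\in S_m\}$ and $M_i\coloneqq|\cM_i|$. The \emph{degree} of $\cS$ is the largest of the numbers $|S_m|$ and $M_i$. Two distinct clients are \emph{neighbours}, written $m\sim m'$, if they share an arm. We assume that the resulting \emph{overlap graph} is connected, since different components are separate problems. Its closed balls are denoted by $B(m,r)$. If the degree is at most $D$, then $|B(m,1)|\le D^2$.

An \emph{instance} is an array $v=(\mu_{i,m})_{m\in[M],i\in S_m}$ of real numbers, and $\mu_i\coloneqq M_i^{-1}\sum_{m\in\cM_i}\mu_{i,m}$. Let $\cP$ be the set of instances in which every $a^*_m\coloneqq\arg\max_{i\in S_m}\mu_i$ is unique. Let ${\rm Alt}(v)$ consist of those $v'\in\cP$ in which some client has a different best arm. Two instances \emph{agree on} $U\subseteq[M]$ if they have the same $\mu_{i,m}$ for all $m\in U$ and $i\in S_m$.

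\paragraph{Algorithms.} The clients know $\cS$ and may share randomness. In each round, every client makes finitely many pulls, chosen adaptively. It then sends arbitrary messages to its neighbours. After reading theirs it may declare its answer, once and for all. A client knows the index of the round but is not told how many pulls others make, except through messages. The stopping time is
\[
\tau\coloneqq\sum_{k\ge1}\ \max_{m\in[M]}\ (\text{number of pulls of client $m$ in round $k$}),
\]
and $\rr$ is the last round in which any client pulls, sends or declares.

We also allow a \emph{$b$-bit server}. It sees everything, and at the end of each round it may broadcast a common message to all clients. The entire sequence of its broadcasts must lie in a fixed set of size $2^b$. The case $b=0$ is called \emph{serverless}.

An \emph{algorithm} specifies such a protocol for each $\delta\in(0,1)$. It must be $\delta$-PAC: on every $v\in\cP$, all clients declare almost surely, and all are correct with probability at least $1-\delta$.

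\begin{definition}
An algorithm is \emph{$\alpha$-optimal} if $\limsup_{\delta\to0}\E_v[\tau]/L\le\alpha\,c^*(v)$ for all $v\in\cP$. It \emph{uses $R$ rounds} if $\liminf_{\delta\to0}\PP_v(\rr\le R)\ge1/2$ for all $v\in\cP$. Let $\alpha^*(\cS,R,b)$ be the infimum of the $\alpha$ for which some algorithm with a $b$-bit server has both properties. Let $\alpha^*(M,R,b)$ be its supremum over patterns with at most $M$ clients. We omit $b$ when $b=0$.
\end{definition}

The threshold $1/2$ makes the converse stronger. Our algorithms satisfy $\PP_v(\rr\le R)\to1$ and $\limsup\E_v[\rr]\le R$. By Markov's inequality, any algorithm with $\limsup\E_v[\rr]\le R$ for all $v$ uses $2R$ rounds, so our lower bounds also apply to the expected number of rounds.

\paragraph{Allocations.} The \emph{comparisons} of client $m$ are the pairs $e=(a^*_m,j)$ with $j\in S_m\setminus\{a_m^*\}$. Let $\cC_U(v)$ be the set of comparisons of the clients in $U$, and let $\cC(v)\coloneqq\cC_{[M]}(v)$. The gap of $e=(i,j)$ is $\Delta_e\coloneqq\mu_i-\mu_j$. For a nonnegative array $N=(N_{i,m})$, with $1/0=\infty$, define the \emph{loads} and \emph{variances}
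\[
T_m(N)\coloneqq\sum_{i\in S_m}N_{i,m},\qquad V_i(N)\coloneqq\frac1{M_i^2}\sum_{m\in\cM_i}\frac1{N_{i,m}},\qquad V_{(i,j)}\coloneqq V_i+V_j .
\]
We say that $N$ \emph{satisfies} $e$ if $V_e(N)\le\Delta_e^2/2$, and that $N$ is \emph{feasible} if it satisfies all of $\cC(v)$. Every arm occurs in a comparison, so a feasible $N$ has positive entries. For $E\subseteq\cC(v)$, let
\[
c_E(v)\coloneqq\min\big\{\max_mT_m(N):\ N\text{ satisfies every }e\in E\big\}.
\]
For a set $U$ of clients we abbreviate $c_{\cC_U(v)}(v)$ to $c_U(v)$. It is shown in \cite[Appendix A]{CKTC} that
\begin{equation}\label{eq:alt}
\inf_{v'\in{\rm Alt}(v)}\ \sum_{m}\sum_{i\in S_m}N_{i,m}\frac{(\mu_{i,m}-\mu'_{i,m})^2}{2}=\min_{e\in\cC(v)}\frac{\Delta_e^2}{2V_e(N)} .
\end{equation}
Hence the constant in the lower bound of \cite{CKTC} is $c^*(v)=c_{[M]}(v)$. Adding $4/\Lambda^2$ to every entry of an allocation makes every $V_e$ at most $\Lambda^2/2$. Therefore
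\begin{equation}\label{eq:pad}
c^*(v)\le c_E(v)+4K/\Lambda^2\qquad\text{if }\Delta_e\ge\Lambda\text{ for all }e\in\cC(v)\setminus E .
\end{equation}

\section{Lower Bound: Converse}\label{sec:converse}
We first record three facts about $c^*(v)$. We then give a lower bound for each pattern, and finally the worst-case bounds. The proofs are in the appendices.

\subsection{Three Facts about the Hardness of an Instance}
For nonnegative weights $p=(p_e)$ on comparisons, put
\begin{equation}\label{eq:GX}
G_i\coloneqq\frac1{M_i}\Big(\sum_{e\ni i}p_e\Big)^{1/2},\qquad X_m\coloneqq\sum_{i\in S_m}G_i,\qquad\text{so that}\qquad\sum_ep_eV_e(N)=\sum_m\sum_{i\in S_m}\frac{G_i^2}{N_{i,m}}
\end{equation}
for every positive $N$. The vector $G$ plays the role of the global vector, now for the unrelaxed problem.

\begin{lemma}\label{lem:dual}
For nonempty $E\subseteq\cC(v)$,
\begin{equation}\label{eq:dual}
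c_E(v)=\max_{p\in\mathbb R_+^E\setminus\{0\}}\ \frac{\sum_mX_m^2}{\sum_ep_e\Delta_e^2/2}.
\end{equation}
Moreover, there is a probability vector $x$ on $[M]$ with $\sum_mx_mT_m(N)\ge c^*(v)$ for all feasible $N$.
\end{lemma}

\begin{lemma}\label{lem:trunc}
If $U\subseteq[M]$ and $t>c_U(v)$, then some $v'\in\cP$ agrees with $v$ on $U$ and has $c^*(v')\le t$.
\end{lemma}

\begin{lemma}\label{lem:strong}
Let $N^\delta$ be the array of total pull counts of an $\alpha$-optimal algorithm, with any server. For all $v\in\cP$ and $\eta>0$, we have $\PP_v\big((1+\eta)N^\delta/L\text{ is feasible}\big)\to1$ as $\delta\to0$. Consequently $\alpha\ge1$, and
\begin{equation}\label{eq:excess}
\limsup_{\delta\to0}\ \E_v\big[(\tau/L-c^*(v))_+\big]\le(\alpha-1)\,c^*(v).
\end{equation}
\end{lemma}

\subsection{Lower Bound for a Given Overlap Pattern}
A client cannot tell an instance from one that is easy everywhere outside its field of view. An instance that is harder than all of its local parts therefore forces a loss.

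\begin{proposition}\label{prop:local}
For every $v\in\cP$ and $R\ge1$,
\[
\alpha^*(\cS,R)\ge1+\frac12\left(\frac{c^*(v)}{\max_mc_{B(m,R-1)}(v)}-1\right).
\]
\end{proposition}

The next quantity measures whether a pattern carries such instances.

\begin{definition}[localisation profile]\label{def:profile}
For an integer $r\ge1$, let
\[
\gamma_\cS(r)\coloneqq\min_{\varphi}\ \max_{m\sim m'}\|\varphi_m-\varphi_{m'}\|^2\in[0,2],
\]
where each $\varphi_m$ ranges over the nonnegative unit vectors in $\mathbb R^M$ supported on $B(m,r)$.
\end{definition}

The profile is nonincreasing, and it is zero once $r$ reaches the diameter. A family of bounded-degree graphs has \emph{Property A} if its profiles tend to zero uniformly as $r\to\infty$. This is the usual $\ell^2$ form of Yu's definition.

\begin{theorem}\label{thm:pattern}
If $\cS$ has degree at most $D$, then $\alpha^*(\cS,R)\ge1+c_D\,\gamma_\cS(R)$ for all $R\ge1$.
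\end{theorem}

\subsection{Worst-Case Lower Bounds, with and without a Server}
\begin{theorem}\label{thm:worst}
There is a universal $c>0$ such that, for all integers $M\ge2$, $R\ge3$ and $b\ge0$,
\begin{align}
\alpha^*(M,R)&\ge c\,M^{\frac1{2R-4}},&
\alpha^*(M,R,b)&\ge c\Big(\frac M{b+1}\Big)^{\frac1{2R-3}},\label{eq:coarse}\\
\alpha^*(M,R)&\ge1+c\,\psi\Big(\frac{cM}R\Big),&
\alpha^*(M,R,b)&\ge1+c\,\psi\Big(\frac{cM}{(b+1)R^3}\Big),\label{eq:fine}
\end{align}
where $\psi(x)\coloneqq\min\{1,(\log x)_+/R\}^2$.
\end{theorem}

\begin{remark}
The proof involves only the broadcasts of the first $R$ rounds. The bounds with $b=\lceil\log_2(R+1)\rceil$ therefore hold if a referee halts all clients after the round in which the last one declares. The obstacle is the division of the work, and it remains when the clients are told when to stop.
\end{remark}

\section{The Local Plan-and-Test (\LPT) Algorithm}
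An \emph{allocation rule} is a Borel map that assigns a feasible allocation $N(v)$ to each $v\in\cP$. It has \emph{ratio} $\alpha$ if $T_m(N(v))\le\alpha c^*(v)$ for all $m$ and $v$. It has \emph{radius} $r\ge1$ if $N_{i,m}(v)$ depends only on the means of the clients in $B(m,r)$. Section~\ref{sec:alloc} constructs such rules, and \LPT\ turns any of them into an algorithm. Put $\beta\coloneqq\log(2K^2/\delta)$ and $\eta\coloneqq\beta^{-1/8}<1$.

\paragraph{Communication strategy:} In round $1$, each client pulls each of its arms $\lceil\sqrt\beta\rceil$ times. The empirical means form an instance $\hat v$, which lies in $\cP$ almost surely. They are relayed between neighbours in rounds $1,\dots,r$. Client $m$ then knows $\hat v$ on $B(m,r)$.

\paragraph{Sampling strategy at each client:} Round $r+1$ is \emph{attempt $0$}. In it, client $m$ pulls arm $i$
\[
n_{i,m}\coloneqq\big\lceil\min\{(1+\eta)^4\beta N_{i,m}(\hat v),\ \beta^2\}\big\rceil
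\]
times. Each later \emph{attempt} $k=1,2,\dots$ takes two rounds. In the first, every undecided client sends a request to its neighbours. In the second, every client that sent or received a request pulls each of its arms $n_{i,m}\coloneqq\lceil2^k\beta\rceil$ times. The other clients do nothing. A client that pulls in an attempt sends its counts and empirical means from that attempt to its neighbours.

\paragraph{Stopping and recommendation rules at each client:} After attempt $k\ge0$, an undecided client $m$ computes, for each $i\in S_m$, the average $\tilde\mu_i$ of the holders' empirical means from that attempt. It declares $a\in S_m$ if
\begin{equation}\label{eq:test}
\tilde\mu_a-\tilde\mu_j>\sqrt{2(\beta+k)\,V_{(a,j)}(n)}\qquad\text{for all }j\in S_m\setminus\{a\}.
\end{equation}
Once every client has declared, no requests are sent and all activity ends.

\section{Results on the Performance of \LPT}
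\begin{theorem}\label{thm:alg}
Given a rule of radius $r$ and ratio $\alpha$, \LPT\ is serverless, $\delta$-PAC and $\alpha$-optimal. On every $v\in\cP$, $\PP_v(\rr=r+1)\to1$ and $\E_v[\rr]\to r+1$ as $\delta\to0$.

More precisely, let $\Delta\coloneqq\min_e\Delta_e$, $s\coloneqq\max_m|S_m|$ and $t_\delta\coloneqq(1+\eta)^4(1-\eta)^{-2}\alpha c^*(v)\beta$. If $t_\delta\le\beta^2$, then $\rr=r+1$ and $\tau\le t_\delta+s(\sqrt\beta+2)$ with probability at least $1-2Ke^{-\beta^{1/4}\Delta^2/8}-K^2e^{-\beta^{3/4}}$.
\end{theorem}

For fixed $\Delta$, $s$ and $\alpha$, the second statement takes effect once $L$ is polylogarithmic in the size of the network. Combining Theorem~\ref{thm:alg} with Sections~\ref{sec:converse} and~\ref{sec:alloc} gives our main result.

\begin{theorem}\label{thm:main}
There are universal constants $c,C>0$ for which the following hold.
\begin{enumerate}[label=(\roman*)]
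\item For $M\ge2$ and $R\ge3$,
\[
c\,M^{\frac1{2R-4}}\le\alpha^*(M,R)\le2\,M^{\frac1{2R-4}}.
\]
\item For $\max\{4,\log M\}\le R\le cM$,
\[
c\Big(\frac{\log(M/R)}R\Big)^2\le\alpha^*(M,R)-1\le C\Big(\frac{\log(M/R)}R\Big)^2.
\]
\item For every pattern $\cS$ of degree at most $D$ and every $R\ge4$,
\[
c_D\,\gamma_\cS(R)\le\alpha^*(\cS,R)-1\le D^4\,\gamma_\cS(\lfloor R/2\rfloor-1).
\]
\item For $M\ge2$, $R\ge3$, $k\in[M]$ and $b=\lceil2k\log_2M\rceil$,
\[
c\,(M/b)^{\frac1{2R-3}}\le\alpha^*(M,R,b)\le8\,(M/k)^{\frac1{2R-4}}.
\]
\end{enumerate}
\end{theorem}

By (iii), a family of bounded-degree patterns satisfies $\sup_\cS\alpha^*(\cS,R)\to1$ as $R\to\infty$ if and only if it has Property~A. Solving the worst-case bounds for $R$ gives the number of rounds as a function of $\alpha$.

\begin{corollary}\label{cor:rounds}
Fix $\zeta\in(0,1)$. Let $M\ge2$, $0\le b\le M^{1-\zeta}$ and $\alpha\ge1+M^{-\zeta/4}$. The least $R$ with $\alpha^*(M,R,b)\le\alpha$ is
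\[
\Theta\Big(\frac{\log M}{\sqrt{\alpha-1}}\Big)\quad\text{if }\alpha\le2,\qquad\qquad\Theta\Big(1+\frac{\log M}{\log\alpha}\Big)\quad\text{if }\alpha\ge2,
\]
with constants depending only on $\zeta$. The upper bounds need no server.
\end{corollary}

\begin{remark}
An unrestricted server can broadcast an optimal allocation for $\hat v$ after round $1$. The proof of Theorem~\ref{thm:alg} then gives $\alpha=1$ in two rounds. The dependence on $M$ and $\alpha$ in Corollary~\ref{cor:rounds} is thus entirely a cost of coordination.
\end{remark}

\section{Solving the Allocation Locally}\label{sec:alloc}
We give one rule for $\alpha$ near $1$ and another for large $\alpha$.

\paragraph{Gluing local optima.} Let $\varphi$ attain $\gamma_\cS(r)<2$, and put $\kappa\coloneqq1-\gamma_\cS(r)/2$. For each client $z$, let $N^z$ be the allocation of least norm among those attaining $c_{B(z,r)}(v)$. Define
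\begin{equation}\label{eq:glue}
N_{i,m}\coloneqq\kappa^{-2}\sum_{z\in B(m,r)}\varphi_m(z)^2\,N^z_{i,m}.
\end{equation}

\begin{proposition}\label{prop:glue}
The rule \eqref{eq:glue} is feasible, and has radius $2r+1$ and ratio $(1-\gamma_\cS(r)/2)^{-2}$.
\end{proposition}

Upper bounds on the profile come from the following lemma, which needs no bound on the degree.

\begin{lemma}\label{lem:profile}
(a) Let $f_1,\dots,f_n$ be nonnegative functions on $[M]$, each supported in a ball of radius $r$. Put $F_m\coloneqq(f_k(m))_{k\le n}$. If every $F_m\ne0$, and $\|F_m-F_{m'}\|^2\le\epsilon\|F_m\|^2$ whenever $m\sim m'$, then $\gamma_\cS(r)\le4\epsilon$.

(b) Every pattern with at most $M$ clients has $\gamma_\cS(r)\le256\,r^{-2}\log^2(2+M/r)$.
\end{lemma}

\paragraph{Geometric means of power iterates.} Let $h_i\coloneqq4/\min_{e\ni i}\Delta_e^2$ and $w_i\coloneqq\one_{\cM_i}/M_i\in\mathbb R^M$, and set $H\coloneqq\sum_ih_iw_iw_i^\top$. This is the client-side counterpart of the matrix of \cite{CKTC}. Given a positive starting vector $y\in\mathbb R^M$ and $r\ge1$, define
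\begin{equation}\label{eq:power}
x_m\coloneqq\prod_{l=0}^{r-1}(H^ly)_m^{1/r},\qquad N_{i,m}\coloneqq\frac{h_i\,w_i^\top x}{M_i\,x_m}.
\end{equation}

\begin{proposition}\label{prop:power}
The rule \eqref{eq:power} is feasible, and for fixed $y$ it has radius $r+1$.

(a) With $y=\one$, it has ratio $2M^{1/(2r)}$.

(b) For $M\ge2$ and $k\in[M]$, there is a set of at most $M^{2k}$ starting vectors with the following property. On each $v\in\cP$, one of them makes all loads at most $8(M/k)^{1/(2r)}c^*(v)$.
\end{proposition}

This rule does not require relaying all of $\hat v$. A client can send its pilot means in round $1$, its smallest gap for each arm in round $2$, and the number $(H^ly)_m$ in round $l+2$ for $1\le l<r$. Every message of \LPT\ then consists of $O(|S_m|)$ numbers.

\section{Examples}
We evaluate Theorem~\ref{thm:main}(iii) on some patterns of bounded degree. If two clients are at distance $2r+1$, their vectors $\varphi$ are orthogonal. The triangle inequality then gives $\gamma_\cS(r)\ge2/(2r+1)^2$. This applies whenever $2r$ is less than the diameter.

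\textbf{Rings and grids:} Suppose that $|B(m,r)|\le A|B(m,r/2)|$ for all $m$ and $r$. This covers the cyclic patterns in the experiments of \cite{CKTC}, extended to any number of clients. Lemma~\ref{lem:profile}(a) with $f_z(m)=(r-\dist(m,z))_+$ gives $\gamma_\cS(r)\le16A/r^2$. Hence $\alpha^*(\cS,R)-1=\Theta(R^{-2})$ when $R\ge4$ is less than half the diameter.

\textbf{Planar networks:} Suppose that the overlap graph excludes a fixed minor. By \cite{KPR,Rao}, there is $\sigma>0$, depending only on the minor, with the following property. For each $r$, some random partition into parts of diameter at most $r$ keeps each ball $B(m,\sigma r)$ inside one part with probability at least $1/2$. For each partition and each of its parts $P$, take the function $\min\{\sigma r,\dist(\cdot,[M]\setminus P)\}$, multiplied by the square root of the probability of the partition. Then $\|F_m\|^2\ge(\sigma r)^2/2$ and $\|F_m-F_{m'}\|^2\le2$ for $m\sim m'$. So $\gamma_\cS(r)\le16/(\sigma r)^2$, and the same $\Theta(R^{-2})$ law holds.

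\textbf{Expanders:} Suppose that the graph Laplacian has spectral gap $\lambda$. If $f$ vanishes on at least half the clients, then $\sum_{\{m,m'\}:m\sim m'}(f(m)-f(m'))^2\ge\lambda\|f\|^2/2$. Summing this over the functions $m\mapsto\varphi_m(z)$ gives $\gamma_\cS(r)\ge\lambda/D^2$ as long as $D^{2r}\le M/2$. The diameter is $O(\log M)$. So, for fixed $\lambda$ and $D$, every sufficiently small $\epsilon$ takes $\Theta(\log M)$ rounds.

\section{Concluding Remarks and Future Work}
Heterogeneous clients can approach the optimal stopping time with no server, and the number of rounds they need is governed by the geometry of their overlaps. Our results concern the limit $\delta\to0$ with data-dependent round lengths. They do not address the round complexity of the pre-scheduled protocol with an unrestricted server that is studied in \cite{CKTC}. Three questions remain. The gluing rule uses long messages, and we do not know whether $O(\log M/\sqrt\epsilon)$ rounds suffice with $O(|S_m|)$ numbers per message. The constants in Theorem~\ref{thm:main}(iii) depend on the degree, and a characterisation without this dependence would be of interest. Finally, the exponents in Theorem~\ref{thm:main}(iv) differ by half a round.

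\appendix

\section{Proofs of Lemmas \ref{lem:dual}, \ref{lem:trunc} and \ref{lem:strong}}
\begin{proof}[Proof of Lemma \ref{lem:dual}]
Let $\Gamma$ be the convex set of positive arrays whose loads all equal $1$. Let $\Sigma$ be the compact convex set of $p\in\mathbb R_+^E$ with $\sum_ep_e\Delta_e^2/2=1$. Each $V_e$ is convex, nonincreasing and homogeneous of degree $-1$. Hence
\[
c_E(v)=\inf_{\omega\in\Gamma}\max_{e\in E}\frac{V_e(\omega)}{\Delta_e^2/2}=\inf_{\omega\in\Gamma}\max_{p\in\Sigma}\sum_{m,i}\frac{G_i^2}{\omega_{i,m}}=\max_{p\in\Sigma}\inf_{\omega\in\Gamma}\sum_{m,i}\frac{G_i^2}{\omega_{i,m}}=\max_{p\in\Sigma}\sum_mX_m^2 .
\]
The last three steps use \eqref{eq:GX}, Sion's minimax theorem and the Cauchy--Schwarz inequality. This proves \eqref{eq:dual}.

Now take $E=\cC(v)$ and an optimal $p\in\Sigma$. For feasible $N$,
\[
c^*(v)^2=\Big(\sum_{m,i}X_mG_i\Big)^2\le\sum_mX_m^2T_m(N)\cdot\sum_{m,i}\frac{G_i^2}{N_{i,m}}\le\sum_mX_m^2T_m(N).
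\]
So $x_m=X_m^2/c^*(v)$ has the required property.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:trunc}]
Call an arm \emph{outer} if it has a holder outside $U$. By changing the mean at such a holder, give each outer arm $i$ the value $si$, where $s$ is large. A client with an outer arm now has a unique best arm, and all its gaps tend to infinity with $s$. A client without an outer arm lies in $U$, and it keeps its comparisons and their gaps. The claim follows from \eqref{eq:pad}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:strong}]
Let $N\le N^\delta$ be the counts at the end of the round in which the last client declares. This round is an almost surely finite stopping time. Write $I_{v'}(N)$ for the sum on the left of \eqref{eq:alt}. Fix $\theta\in(1/(1+\eta),1)$ and put $\xi\coloneqq(1-\theta)/2$.

Fix $v'\in{\rm Alt}(v)$. At this stopping time, the log-likelihood ratio of $v$ against $v'$ is $I_{v'}(N)+W$. Here $W$ is the sum of $(\mu_{i,m}-\mu'_{i,m})(O-\mu_{i,m})$ over all observations $O$, with $(i,m)$ the arm and client that produced $O$. Optional stopping gives $\E_v\exp(aW-a^2I_{v'}(N))\le1$ for real $a$. Taking $a=\xi/2$,
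\[
\PP_v\big(W>\xi L,\ I_{v'}(N)\le L\big)\le e^{-\xi^2L/4}.
\]
Consider the event that all answers are correct for $v$ and $I_{v'}(N)+W\le(1-\xi)L$. It has probability at most $\delta$ under $v'$, hence at most $e^{(1-\xi)L}\delta=e^{-\xi L}$ under $v$. Since $\theta+\xi=1-\xi$,
\begin{equation}\label{eq:onealt}
\PP_v\big(I_{v'}(N)\le\theta L\big)\le\delta+e^{-\xi L}+e^{-\xi^2L/4}\longrightarrow0 .
\end{equation}

The right side of \eqref{eq:alt} is continuous on nonnegative arrays. For $A>0$, let $Q$ be the compact set of arrays with entries in $[0,A]$ on which it is at most $1/(1+\eta)$. By \eqref{eq:alt}, the open sets $\{I_{v'}<\theta\}$ cover $Q$. Finitely many of them suffice, so \eqref{eq:onealt} gives $\PP_v(N/L\in Q)\to0$. If $(1+\eta)N^\delta/L$ is infeasible, then $N/L\in Q$ or $\tau>AL$. The latter event has probability at most $\alpha c^*(v)/A+o(1)$. Letting $A\to\infty$ proves the first claim.

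The time $\tau$ is at least every load of $N^\delta$. So the first claim gives $\E_v[(c^*(v)-\tau/L)_+]\to0$. Adding this quantity to $\E_v[\tau/L-c^*(v)]$ yields \eqref{eq:excess}, and hence $\alpha\ge1$.
\end{proof}

\section{Proof of Proposition \ref{prop:local}}
Realise all instances on one probability space, by writing each observation as its mean plus standard Gaussian noise. Induction on the round gives the following fact.
\begin{quote}
\emph{Locality.} Once the noise, the random seeds and the broadcasts are fixed, the pulls of client $m$ in the first $R$ rounds depend only on the means of the clients in $B(m,R-1)$.
\end{quote}
Consider a serverless $\alpha$-optimal algorithm that uses $R$ rounds, and let $t>\max_mc_{B(m,R-1)}(v)$. Let $Y_m$ be the number of pulls of client $m$ in the first $R$ rounds, divided by $L$. By Lemma~\ref{lem:trunc}, some $v^m$ agrees with $v$ on $B(m,R-1)$ and has $c^*(v^m)\le t$. Locality and \eqref{eq:excess} give
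\[
\E_v[(Y_m-t)_+]=\E_{v^m}[(Y_m-t)_+]\le\E_{v^m}[(\tau/L-c^*(v^m))_+]\le(\alpha-1)t+o(1).
\]
Let $x$ be as in Lemma~\ref{lem:dual}, and fix $\eta>0$. With $\PP_v$-probability at least $1/2-o(1)$, we have $\rr\le R$ and $(1+\eta)N^\delta/L$ is feasible. On this event, $\sum_mx_mY_m\ge c^*(v)/(1+\eta)$. By convexity,
\[
\sum_mx_m\E_v[(Y_m-t)_+]\ge\E_v\Big[\Big(\sum_mx_mY_m-t\Big)_+\Big]\ge\frac12\Big(\frac{c^*(v)}{1+\eta}-t\Big)-o(1).
\]
Compare the two displays. Then let $\delta\to0$, let $\eta\to0$, and let $t$ decrease to $\max_mc_{B(m,R-1)}(v)$.\qed

\section{Proof of Theorem \ref{thm:pattern}}
For weights $\pi\in\mathbb R_+^M$ and a function $f$ on $[M]$, write
\[
\|f\|_\pi^2\coloneqq\sum_m\pi_mf(m)^2,\qquad\cE_\pi(f)\coloneqq\sum_m\pi_m\sum_{m'\sim m}(f(m)-f(m'))^2 .
\]
Call $\pi$ \emph{smooth} if it is positive and $\pi_{m'}\le4D^2\pi_m$ whenever $m\sim m'$. We first find smooth weights under which every localised function has large energy $\cE_\pi$. We then construct an instance whose global vector is comparable to $\sqrt\pi$.

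\begin{lemma}\label{lem:measure}
Let $\gamma\coloneqq\gamma_\cS(r)>0$. There is a smooth $\pi$ such that $\cE_\pi(f)\ge(\gamma/16)\|f\|_\pi^2$ for every $f\ge0$ supported in a ball of radius $r$.
\end{lemma}
\begin{proof}
For such $f$, define $q(f)\in\mathbb R^M$ by
\[
q(f)_m\coloneqq\frac\gamma4f(m)^2-\sum_{m'\sim m}(f(m)-f(m'))^2.
\]
The finite sums of these vectors form a convex cone. Suppose that $\sum_kq(f_k)$ had all its entries positive. Then the $f_k$ would meet the hypothesis of Lemma~\ref{lem:profile}(a) with some $\epsilon<\gamma/4$, which is impossible. So the cone can be separated from the open positive orthant. This gives a nonzero $\nu\ge0$ with $\langle\nu,q(f)\rangle\le0$ for all such $f$, that is, $\|f\|_\nu^2\le(4/\gamma)\cE_\nu(f)$.

Put $\theta\coloneqq1/(4D^2)$ and $\pi_m\coloneqq\max_u\nu_u\theta^{\dist(u,m)}$. Then $\pi$ is smooth and $\pi\ge\nu$. If $\pi_m>\nu_m$, the next vertex $m^+$ on a shortest path from $m$ to a maximising $u$ has $\pi_m=\theta\pi_{m^+}$. In that case,
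\[
\pi_mf(m)^2\le2\pi_m(f(m)-f(m^+))^2+2\theta\pi_{m^+}f(m^+)^2 .
\]
Each vertex serves as $m^+$ at most $D^2$ times. Summing over all clients gives $\|f\|_\pi^2\le\|f\|_\nu^2+2\cE_\pi(f)+\frac12\|f\|_\pi^2$. Since $\cE_\nu\le\cE_\pi$ and $\gamma\le2$, we get $\|f\|_\pi^2\le(8/\gamma+4)\cE_\pi(f)\le(16/\gamma)\cE_\pi(f)$.
\end{proof}

\begin{lemma}\label{lem:realise}
Let $\cS$ have degree at most $D$, and let $\pi$ be smooth. There is $v\in\cP$ with $c^*(v)=1$ and the following properties.

(a) Some maximiser $p$ of \eqref{eq:dual} for $E=\cC(v)$ has $c_D\pi_m\le X_m^2\le C_D\pi_m$ for all $m$.

(b) For each nonempty $U\subseteq[M]$, some nonzero $f\ge0$ supported in $\bigcup_{u\in U}B(u,1)$ satisfies
\[
1/c_U(v)\ge1+c_D\,\cE_\pi(f)/\|f\|_\pi^2 .
\]
\end{lemma}
\begin{proof}
The best arm of client $m$ will be $\min S_m$. Let $\cC$ be the corresponding set of comparisons, so that $i<j$ for each $(i,j)\in\cC$.

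\emph{Step 1: From weights to an allocation.} Put $\lambda_i\coloneqq\max_{m\in\cM_i}\pi_m$. Let $\mathcal Y$ be the set of tuples $y=(y^i)_{i\in[K]}$, where $y^i$ is a probability vector on the comparisons that contain $i$. It is nonempty, compact and convex. For $y\in\mathcal Y$ and $e=(i,j)$, let $p_e\coloneqq\lambda_iy^i_e+\lambda_jy^j_e$. Define $G$ and $X$ by \eqref{eq:GX}.

Let $i\in S_m$. The sum $\sum_{e\ni i}p_e$ is at least $\lambda_i\ge\pi_m$. It is at most the sum of $\lambda_j$ over the arms $j$ that share a holder with $i$, including $i$ itself. There are at most $D^2$ such arms, and all their holders lie in $B(m,2)$. By smoothness,
\begin{equation}\label{eq:comparable}
\pi_m/D^2\le G_i^2\le16D^6\pi_m\qquad(i\in S_m).
\end{equation}
Put $\omega_{i,m}\coloneqq G_i/X_m$ and $s_e\coloneqq\sqrt{2V_e(\omega)}$. These are positive and continuous in $y$, and all loads of $\omega$ equal $1$.

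\emph{Step 2: From the allocation to means.} Call an arm a \emph{source} if it is never the second entry of a comparison. In increasing order of $j$, set $u_j\coloneqq0$ if $j$ is a source, and $u_j\coloneqq\min_{(i,j)\in\cC}(u_i-s_{(i,j)})$ otherwise. Then set
\[
\mu_i\coloneqq\max_{(i,j)\in\cC}(u_j+s_{(i,j)})\ \text{ if $i$ is a source},\qquad\mu_i\coloneqq u_i\ \text{ otherwise}.
\]
The vector $\mu$ is continuous in $y$. It satisfies $\mu\le u$, and $\mu_i-\mu_j\ge s_{(i,j)}$ for all $(i,j)\in\cC$. Call $(i,j)$ \emph{tight} if equality holds. Every source lies in a tight comparison by its definition. If $j$ is not a source and $i$ attains the minimum defining $u_j$, then $\mu_i-\mu_j\le u_i-u_j=s_{(i,j)}$. So every arm lies in a tight comparison.

\emph{Step 3: A fixed point.} Map $y$ to the set of $\tilde y\in\mathcal Y$ whose components are supported on comparisons that are tight for $y$. These sets are nonempty and convex. The map has a closed graph, because $\mu$ and $s$ are continuous. By Kakutani's theorem it has a fixed point $y$. At this point, $p_e>0$ only if $e$ is tight.

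Let $v$ be the instance with $\mu_{i,m}=\mu_i$. Then $v\in\cP$ and $\cC(v)=\cC$. The allocation $\omega$ is feasible, so $c^*(v)\le1$. By tightness and \eqref{eq:GX},
\[
\sum_ep_e\Delta_e^2/2=\sum_ep_eV_e(\omega)=\sum_mX_m^2 .
\]
Thus \eqref{eq:dual} shows that $c^*(v)=1$ and that $p$ is a maximiser. Part (a) follows from \eqref{eq:comparable}.

\emph{Step 4: Local problems.} Let $p'$ attain \eqref{eq:dual} for $E=\cC_U(v)$, with associated vectors $G'$ and $X'$. Put $g_i\coloneqq G_i'/G_i$ and $f(m)\coloneqq X'_m/X_m=\sum_{i\in S_m}\omega_{i,m}g_i$. The function $f$ is nonzero and has the stated support. Since $\omega$ is feasible,
\[
\sum_ep'_e\frac{\Delta_e^2}2\ge\sum_{m,i}\frac{(G_i')^2}{\omega_{i,m}}=\sum_mX_m^2\sum_{i\in S_m}\omega_{i,m}g_i^2=\sum_mX_m^2f(m)^2+\sum_{m,i}X_mG_i\,(g_i-f(m))^2 .
\]
Divide by $\sum_m(X_m')^2=\sum_mX_m^2f(m)^2$ and use \eqref{eq:comparable}. This gives
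\[
1/c_U(v)\ge1+c_D\,\|f\|_\pi^{-2}\sum_m\sum_{i\in S_m}\pi_m(g_i-f(m))^2 .
\]
If $m$ and $m'$ share the arm $i$, then $(f(m)-f(m'))^2\le2(g_i-f(m))^2+2(g_i-f(m'))^2$. By smoothness and the degree bound, the last double sum is therefore at least $c_D\cE_\pi(f)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pattern}]
Since $\alpha^*\ge1$, we may assume that $\gamma_\cS(R)>0$. Take $\pi$ from Lemma~\ref{lem:measure} with $r=R$, and then $v$ from Lemma~\ref{lem:realise}. For $U=B(m,R-1)$, the function $f$ in part (b) is supported in $B(m,R)$. Hence $c^*(v)/c_U(v)\ge1+c_D\gamma_\cS(R)$ for every $m$. Now apply Proposition~\ref{prop:local}.
\end{proof}

\section{Proof of Theorem \ref{thm:worst}}
We use the following result of \cite{MSS}, obtained there by repeated $2$-lifts of $K_{d,d}$. For all $d\ge3$ and $j\ge0$, there is a connected simple $d$-regular bipartite graph with $d2^j$ vertices on each side, whose eigenvalues other than $\pm d$ have absolute value at most $2\sqrt{d-1}$. We call these graphs Ramanujan.

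\subsection{A short broadcast cannot serve many places at once}
A \emph{test} $z$ is a condition on the pull counts, in the first $R$ rounds, of the clients in a set $A_z$. The condition may depend on $\delta$.

\begin{lemma}\label{lem:tests}
Fix $v\in\cP$, numbers $\rho,\eta,t,\bar t>0$, a finite set $\mathcal Z$ of tests, and an integer $k\ge(b+2)/\rho$. Suppose that every array of counts fails at least $\rho|\mathcal Z|$ tests. Suppose also that for each $Z=(z_1,\dots,z_k)\in\mathcal Z^k$ there is $v_Z\in\cP$, not depending on $\delta$, such that
\begin{enumerate}[label=(\alph*)]
\item $c^*(v_Z)\le t$, and $v_Z$ agrees with $v$ on all clients within distance $R-1$ of $\bigcup_lA_{z_l}$;
\item an array $N$ passes $z_1,\dots,z_k$ whenever its loads are at most $\bar tL$ and $(1+\eta)N/L$ is feasible for $v_Z$.
\end{enumerate}
Then $\alpha^*(\cS,R,b)\ge1+(\bar t/t-1)/4$.
\end{lemma}
\begin{proof}
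Take an $\alpha$-optimal algorithm that uses $R$ rounds. Fix $\delta$, the noise and the seeds. For each possible broadcast sequence $a$, run the clients on $v$ with the broadcasts $a$ imposed on them, and let $J_a$ be the set of tests passed. A test counts as failed if one of its clients never completes its pulls of round $R$. We have $|J_a|\le(1-\rho)|\mathcal Z|$.

Suppose that the true run on $v_Z$ broadcasts $a$ and passes $z_1,\dots,z_k$. By locality and (a), $Z\in J_a^k$. Hence the fraction of tuples $Z$ whose true run passes all their tests is at most $2^b(1-\rho)^k\le1/4$. Taking expectations, some $Z$ has $\PP_{v_Z}(z_1,\dots,z_k\text{ are passed})\le1/4$. There are finitely many tuples, so one of them has this property along a sequence $\delta\to0$.

With $\PP_{v_Z}$-probability at least $1/2-o(1)$, we have $\rr\le R$ and $(1+\eta)N^\delta/L$ is feasible. By (b), it follows that $\PP_{v_Z}(\tau>\bar tL)\ge1/4-o(1)$ along the sequence. Now \eqref{eq:excess} gives $(\alpha-1)c^*(v_Z)\ge(\bar t-c^*(v_Z))/4$.
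\end{proof}

\subsection{Proof of \eqref{eq:coarse}}
\emph{The pattern.} Take a $d$-regular Ramanujan graph with sides $[n]$ and $Q$, and let $A$ be its $[n]\times Q$ adjacency matrix. Write $\partial$ for neighbourhoods in this graph. If $y$ is supported on $J\subseteq[n]$, splitting off its constant component gives
\begin{equation}\label{eq:mix}
\|A^\top y\|^2\le(d^2|J|/n+4d)\,\|y\|^2 .
\end{equation}
Create two arms $i',i''$ for each $i\in[n]$. For each $q\in Q$, create a client $q'$ holding $\{i':i\in\partial q\}$ and a client $q''$ holding $\{i'':i\in\partial q\}$. For each $i$, create a \emph{link} client holding $\{i',i''\}$. This pattern is connected and has $3n$ clients, and every arm has $d+1$ holders.

For $q\in Q$, let $W_q\coloneqq\{u\in Q:u''\in B(q',R-1)\}$. A path from $q'$ to $u''$ passes through a link client, and no two link clients are adjacent. Delete the link clients from the path and drop the primes. What remains is a sequence in $Q$ with at most $R-2$ steps, in which consecutive vertices have a common neighbour. So $u$ is the end of a walk of length $2R-4$ from $q$, and $|W_q|\le d^{2R-4}$. Also $q\in W_q$, because $R\ge3$.

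\emph{The instances.} Let $s$ be large, and let $v$ be an instance with $\mu_{i'}=si+2$ and $\mu_{i''}=si$. Given $W\subseteq Q$ with $0<|W|\le n/2$, put $J\coloneqq\{i:\partial i\subseteq W\}$. Define $v^W$ from $v$ by raising $\mu_{i''}$ by $s/2$ for each $i\notin J$, changing only the means of clients $u''$ with $u\notin W$.

By the Cauchy--Schwarz inequality, $\|A^\top\one_J\|^2\ge d^2|J|^2/|W|\ge2d^2|J|^2/n$. With \eqref{eq:mix}, this gives $|J|\le4n/d$. In $v^W$, the comparisons in $E\coloneqq\{(i',i''):i\in J\}$ have gap $2$, and all other gaps are at least $s/2-2$. If $J$ is empty then $c_E(v^W)=0$. Otherwise, \eqref{eq:dual} with $y_i=\sqrt{p_{(i',i'')}}$ gives
\[
c_E(v^W)=\max_y\frac{2\|A^\top y\|^2+4\|y\|^2}{2(d+1)^2\|y\|^2}\le\frac{8d+2}{(d+1)^2}\le\frac8d .
\]
By \eqref{eq:pad}, we may fix $s$ so that $c^*(v^W)\le9/d$ for every such $W$.

If $(i',i'')$ has gap $2$ and $2N/L$ is feasible, then $V_{i'}(2N/L)\le2$. The Cauchy--Schwarz inequality then gives
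\begin{equation}\label{eq:need}
\sum_{q\in\partial i}N_{i',q'}\ge\frac{d^2L}{4(d+1)^2}\ge\frac L8 .
\end{equation}

\emph{No server.} Choose $n$ between $2d^{2R-4}$ and $4d^{2R-4}$, and take an $\alpha$-optimal algorithm that uses $R$ rounds. On $v$, with probability at least $1/2-o(1)$, the counts of the first $R$ rounds satisfy \eqref{eq:need} for every $i$. So, along a sequence $\delta\to0$, some fixed client $q'$ makes at least $(1/16-o(1))L$ pulls in expectation during these rounds. By locality it does the same on $v^{W_q}$. Hence $9\alpha/d\ge1/16$. This shows that $\alpha^*(M,R)\ge d/144$ whenever $12d^{2R-4}\le M$.

\emph{A $b$-bit server.} Put $k\coloneqq2b+4$, and choose $n$ between $2kd^{2R-3}$ and $4kd^{2R-3}$. Test $i\in[n]$ requires \eqref{eq:need}, and that each client $q'$ with $q\in\partial i$ has load at most $L/16$. The clients $q'$ with such loads make at most $nL/16$ pulls in total, so no array passes more than $n/2$ tests.

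For $Z\in[n]^k$, let $W$ be the union of $W_q$ over all $q\in\partial i$ and all entries $i$ of $Z$. Then $|W|\le kd^{2R-3}\le n/2$. Put $v_Z\coloneqq v^W$. Every entry $i$ of $Z$ has $\partial i\subseteq W$, so $(i',i'')$ keeps its gap of $2$. Lemma~\ref{lem:tests} therefore applies with $\rho=1/2$, $\eta=1$, $t=9/d$ and $\bar t=1/16$. It shows that $\alpha^*(M,R,b)\ge d/576$ whenever $12kd^{2R-3}\le M$.

In both cases, take the largest admissible $d\ge3$. If there is none, the claimed bound follows from $\alpha^*\ge1$ when $c$ is small.\qed

\subsection{Proof of \eqref{eq:fine}}
Let $h,k\ge1$ be integers, and put $\ell\coloneqq\lceil(R+1)/h\rceil\le2R$. Take a $3$-regular Ramanujan graph with $n$ vertices in all, where $12k2^h\le n\le24k2^h$. Call these the \emph{branch vertices}, and replace each edge by a path of $\ell$ edges. Let the vertices of the resulting graph be the clients and its edges the arms, each arm being held by its two ends. This pattern has degree $3$, it is its own overlap graph, and it has $M'\le3n\ell/2\le72k2^hR$ clients.

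A ball of radius $R+1\le h\ell$ contains at most $6\cdot2^h$ branch vertices. So a function $f$ supported in $k$ such balls vanishes on at least half of the branch vertices. Let $\cE$ denote $\cE_\pi$ for $\pi=\one$. The spectral gap, and the Cauchy--Schwarz inequality along each path, give
\[
\frac{3-2\sqrt2}2\sum_{u\text{ branch}}f(u)^2\le\sum_{\{u,u'\}\text{ original edge}}(f(u)-f(u'))^2\le\ell\,\cE(f).
\]
For a vertex $m$ on a path with end $u$, the number $f(m)^2$ is at most $2f(u)^2$ plus $2\ell$ times the sum of the squared increments of $f$ along that path. Summing over $m$,
\begin{equation}\label{eq:poincare}
\|f\|^2\le C\ell^2\,\cE(f).
\end{equation}

\emph{No server.} Take $k=1$. Apply \eqref{eq:poincare} to the functions $m\mapsto\varphi_m(z)$ of Definition~\ref{def:profile} with $r=R$, and sum over $z$. This gives $M'\le3C\ell^2M'\gamma_\cS(R)$. By Theorem~\ref{thm:pattern}, $\alpha^*(M,R)\ge1+c/\ell^2$ whenever $72\cdot2^hR\le M$.

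\emph{A $b$-bit server.} Take $v$ and $p$ from Lemma~\ref{lem:realise} with $\pi=\one$. By part (b) of that lemma and \eqref{eq:poincare}, there is $\epsilon=c/\ell^2<1/4$ such that $c_U(v)<1-4\epsilon$ for every union $U$ of $k$ balls of radius $R$. For $Z\in[M']^k$, Lemma~\ref{lem:trunc} then gives an instance $v_Z$ that agrees with $v$ on $\bigcup_lB(z_l,R)$ and has $c^*(v_Z)\le1-4\epsilon$.

For each client $z$, put $A_z\coloneqq B(z,1)$. Test $z$ requires that all loads in $A_z$ are at most $(1-2\epsilon)L$, and that $(1+\epsilon)N/L$ satisfies the comparisons of $z$ in $v$. Client $z_l$ has the same comparisons and gaps in $v$ and in $v_Z$, so condition (b) of Lemma~\ref{lem:tests} holds with $\eta=\epsilon$ and $\bar t=1-2\epsilon$.

Suppose that an array passes the tests in a set $J$. Setting its entries outside $\bigcup_{z\in J}A_z$ to zero shows that $c_J(v)\le(1+\epsilon)(1-2\epsilon)\le1-\epsilon$. On the other hand, restrict $p$ to $\cC_J(v)$. This does not increase the denominator in \eqref{eq:dual}. It changes $X_m$ only for clients within distance $1$ of $[M']\setminus J$. By Lemma~\ref{lem:realise}(a), we get $c_J(v)\ge1-C(1-|J|/M')$. (If the restriction is zero, every $X_m$ has changed and the bound is trivial.) So every array fails at least a fraction $\rho\coloneqq\epsilon/C$ of the tests.

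The numbers $\epsilon$ and $\rho$ depend only on $\ell$. We may therefore take $k\coloneqq\lceil(b+2)/\rho\rceil\le C(b+1)R^2$. Lemma~\ref{lem:tests} with $t=1-4\epsilon$ gives $\alpha^*(M,R,b)\ge1+\epsilon/2$ whenever $C(b+1)R^32^h\le M$.

In both cases, take the largest admissible $h\ge1$ and use $1/\ell\ge\frac14\min\{1,h/R\}$. If there is no such $h$, the term $\psi$ in \eqref{eq:fine} is zero when $c$ is small.\qed

\section{Proof of Theorem \ref{thm:alg}}
\emph{Correctness.} Given the past, the counts in attempt $k$ are fixed. For any two arms $a,j$ whose holders all take part, $\tilde\mu_a-\tilde\mu_j$ is then Gaussian with mean $\mu_a-\mu_j$ and variance $V_{(a,j)}(n)$. A wrong declaration requires the inequality in \eqref{eq:test} for such a pair with $\mu_a<\mu_j$. This has probability at most $e^{-\beta-k}$. So the total error probability is at most $K^2e^{-\beta}\sum_{k\ge0}e^{-k}\le\delta$.

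\emph{Attempt $0$.} Let $F$ be the event that every arm has values in $\hat v$ and $v$ that differ by at most $\eta\Delta/2$. Then $\PP_v(F^c)\le2Ke^{-\beta^{1/4}\Delta^2/8}$. On $F$, we have $\cC(\hat v)=\cC(v)$, and each gap of $\hat v$ lies between $(1-\eta)\Delta_e$ and $(1+\eta)\Delta_e$. Hence $c^*(\hat v)\le(1-\eta)^{-2}c^*(v)$. If $t_\delta\le\beta^2$, the cap $\beta^2$ is inactive and the attempt takes time at most $t_\delta+s$.

Feasibility of $N(\hat v)$ also gives $V_e(n)\le\Delta_e^2/(2(1+\eta)^2\beta)$ on $F$. The threshold in \eqref{eq:test} for the comparison $e$ is thus at most $\Delta_e/(1+\eta)$. It is missed only if the noise is at most $-\eta\Delta_e/(1+\eta)$, which has probability at most $e^{-\eta^2\beta}=e^{-\beta^{3/4}}$. The pilot takes time at most $s(\sqrt\beta+1)$. A union bound over $e$ now proves the second statement of the theorem.

\emph{Later attempts.} In attempt $k\ge1$, the comparisons of undecided clients have $V_e(n)\le2/(2^k\beta)$. The squared thresholds are therefore at most $4(1+k)2^{-k}$. This is at most $\Delta^2/4$ for all $k\ge k_0$, where $k_0\ge1$ does not depend on $\delta$. For such $k$, given the past, some client remains undecided with probability at most $K^2\exp(-2^k\beta\Delta^2/16)$. So all clients declare almost surely. Attempt $k$ takes two rounds and time at most $s\lceil2^k\beta\rceil$. Conditionally on any outcome of attempt $0$, the later attempts thus take $O(1)$ rounds and $O(\beta)$ time in expectation, with constants that do not depend on $\delta$.

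\emph{Conclusion.} Later attempts occur with probability $o(1)$. On $F^c$, attempt $0$ takes time at most $s\lceil\beta^2\rceil$, and $\beta^2\PP_v(F^c)\to0$. Hence $\E_v[\rr]\to r+1$ and $\E_v[\tau]\le t_\delta+o(\beta)=(\alpha c^*(v)+o(1))L$.\qed

\section{Proofs for Section \ref{sec:alloc}}
\begin{proof}[Proof of Proposition \ref{prop:glue}]
The comparisons of the clients in $B(z,r)$, and their gaps, are determined by the means in $B(z,r+1)$. So the rule has radius $2r+1$. Since $\|\varphi_m\|=1$ and $T_m(N^z)\le c_{B(z,r)}(v)\le c^*(v)$, every load is at most $\kappa^{-2}c^*(v)$.

Let $e$ be a comparison of a client $u$. Let $i$ be either arm of $e$, and let $m\in\cM_i$. Then $m=u$ or $m\sim u$, so $\langle\varphi_u,\varphi_m\rangle\ge\kappa$. For $z\in B(u,r)$, the allocation $N^z$ satisfies $e$, and in particular $N^z_{i,m}>0$. By the Cauchy--Schwarz inequality,
\[
\kappa^2\le\Big(\sum_{z\in B(u,r)}\varphi_m(z)\varphi_u(z)\Big)^2\le\kappa^2N_{i,m}\sum_{z\in B(u,r)}\frac{\varphi_u(z)^2}{N^z_{i,m}} .
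\]
Thus $1/N_{i,m}\le\sum_z\varphi_u(z)^2/N^z_{i,m}$. The weights on the right no longer depend on $m$. Dividing by $M_i^2$ and summing over both arms of $e$ and all their holders,
\[
V_e(N)\le\sum_{z\in B(u,r)}\varphi_u(z)^2\,V_e(N^z)\le\Delta_e^2/2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:profile}]
(a) Let $f_k$ be supported in $B(z_k,r)$, and put $\tilde F_m(z)\coloneqq(\sum_{k:z_k=z}f_k(m)^2)^{1/2}$. The vector $\tilde F_m$ is supported on $B(m,r)$. We have $\|\tilde F_m\|=\|F_m\|$ and $\|\tilde F_m-\tilde F_{m'}\|\le\|F_m-F_{m'}\|$. Take $\varphi_m\coloneqq\tilde F_m/\|\tilde F_m\|$, and use the inequality $\big\|a/\|a\|-a'/\|a'\|\big\|\le2\|a-a'\|/\|a\|$.

(b) If $r$ exceeds the number of clients, the profile is zero. Otherwise, connectivity gives $|B(m,r/2)|\ge r/2$ for all $m$. Define $\theta$ by $e^{\theta r/2}=1+\sqrt{2M/r}$, and put
\[
f_z(m)\coloneqq\exp\big(\theta(r-\dist(m,z))_+\big)-1 .
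\]
The centres $z\in B(m,r/2)$ alone give $\|F_m\|^2\ge M$. For $m\sim m'$, we have $|f_z(m)-f_z(m')|\le(e^\theta-1)(f_z(m)+1)$. Hence
\[
\|F_m-F_{m'}\|\le(e^\theta-1)(\|F_m\|+\sqrt M)\le2(e^\theta-1)\|F_m\|.
\]
By (a), $\gamma_\cS(r)\le\min\{2,16(e^\theta-1)^2\}\le64\theta^2$. Finally, $\theta\le(2/r)\log(2+M/r)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:power}]
The matrix $H$ is nonnegative with positive diagonal, so $x$ is positive. Direct substitution gives $V_i(N)=1/h_i$, so $N$ is feasible. It also gives $T_m(N)=(Hx)_m/x_m$.

For $i\in S_m$, the number $h_i$ is determined by the means in $B(m,2)$. By induction, $(H^ly)_m$ is determined by those in $B(m,l+1)$. So $x_m$ is determined by $B(m,r)$, and $N_{i,m}$ by $B(m,r+1)$.

H\"older's inequality gives $(Hx)_m\le\prod_{l=0}^{r-1}(H^{l+1}y)_m^{1/r}$. After division by $x_m$ the product telescopes, and
\begin{equation}\label{eq:holder}
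T_m(N)\le\big((H^ry)_m/y_m\big)^{1/r}.
\end{equation}
Next, let $N^*$ attain $c^*(v)$. Feasibility implies $V_i(N^*)\le2/h_i$. For any $a\in\mathbb R^M$, the Cauchy--Schwarz inequality gives
\[
a^\top Ha=\sum_ih_i(w_i^\top a)^2\le\sum_ih_iV_i(N^*)\sum_{m\in\cM_i}N^*_{i,m}a_m^2\le2c^*(v)\|a\|^2 .
\]
Thus the operator norm satisfies $\|H\|\le2c^*(v)$.

(a) We have $(H^r\one)_m\le\|H\|^r\sqrt M$. Now use \eqref{eq:holder}.

(b) Put $q\coloneqq\frac12\sqrt{k/M}$ and $\sigma\coloneqq\|H\|^r/q$, and let $y^*\coloneqq\sum_{j\ge0}(H^r/\sigma)^j\one$. Then $y^*\ge\one$ and $H^ry^*\le\sigma y^*$ entrywise. Also $\|y^*-\one\|\le\sqrt M\,q/(1-q)\le\sqrt k$. Obtain $y$ by rounding each entry of $y^*$ down to a power of $2$. At most $k$ entries of $y$ differ from $1$. Each of these is at most $1+\sqrt M$, so it has at most $M-1$ possible values. Hence there are at most $(1+M(M-1))^k\le M^{2k}$ possible vectors $y$. Since $H^ry\le H^ry^*\le2\sigma y$, the bound \eqref{eq:holder} gives
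\[
T_m(N)\le(2\sigma)^{1/r}=\|H\|\big(4\sqrt{M/k}\big)^{1/r}\le8(M/k)^{1/(2r)}c^*(v).\qedhere
\]
\end{proof}

\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:rounds}}
\begin{proof}[Proof of Theorem \ref{thm:main}]
The lower bounds follow from Theorems~\ref{thm:pattern} and~\ref{thm:worst}. For (ii), note that $\log(cM/R)\ge\frac12\log(M/R)$ when $R\le c^2M$, and that $\log(M/R)\le R$.

The upper bound in (i) is Theorem~\ref{thm:alg} applied to Proposition~\ref{prop:power}(a) with $r=R-2$. For (iv), the server broadcasts, after round $1$, the vector $y$ of Proposition~\ref{prop:power}(b) for the instance $\hat v$. The clients can then compute their allocations, and the proof of Theorem~\ref{thm:alg} is unchanged. A pattern with fewer than $k$ clients uses its number of clients in place of $k$, and a single client uses $y=1$.

For (ii) and (iii), put $r\coloneqq\lfloor R/2\rfloor-1\ge R/5$ and $\gamma\coloneqq\gamma_\cS(r)$. Since $2r+2\le R$, Proposition~\ref{prop:glue} and Theorem~\ref{thm:alg} give $\alpha^*(\cS,R)\le\kappa^{-2}$ with $\kappa=1-\gamma/2$. If the degree is at most $D$, the normalised indicators of the balls $B(m,1)$ show that $\kappa\ge D^{-2}$. Then $\kappa^{-2}-1\le\gamma/\kappa^2\le D^4\gamma$, which is (iii).

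Now let $\cS$ be any pattern with at most $M$ clients, and let $R\ge\max\{4,\log M\}$. If $\gamma\le1$, then $\kappa^{-2}\le1+3\gamma$. If $\gamma>1$, then (i) gives $\alpha^*(\cS,R)\le2e\le1+5\gamma$. By Lemma~\ref{lem:profile}(b),
\begin{equation}\label{eq:allR}
\alpha^*(M,R)\le1+CR^{-2}\log^2(2+M/R)\qquad\text{for all }R\ge\max\{4,\log M\}.
\end{equation}
This contains the upper bound in (ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rounds}]
For $\alpha\ge4$, Theorem~\ref{thm:main}(i) shows that $2+\lceil\log M/\log\alpha\rceil$ rounds suffice. For $\alpha\le4$, the bound \eqref{eq:allR} shows that $\lceil C\log M/\sqrt{\alpha-1}\rceil$ rounds suffice.

For the lower bounds we may assume that $M$ is large in terms of $\zeta$, since otherwise both expressions are bounded. Suppose that $\alpha^*(M,R,b)\le\alpha$. We may also assume $R\ge3$, at the cost of a factor $3$. Let $c\le1/2$ be the constant of Theorem~\ref{thm:worst}, and note that $M/(b+1)\ge M^\zeta/2$. By \eqref{eq:coarse},
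\[
2R-3\ge\frac{\log(M^\zeta/2)}{\log(\alpha/c)} .
\]
This proves the claim when $\alpha\ge1+c$. Now let $\alpha<1+c$. If $R\le M^{\zeta/4}$, then \eqref{eq:fine} gives $R\ge\sqrt c\,\log(cM^{\zeta/4}/2)/\sqrt{\alpha-1}$. If $R>M^{\zeta/4}$, then $R\ge\log M/\sqrt{\alpha-1}$, because $\sqrt{\alpha-1}\ge M^{-\zeta/8}$ and $M$ is large.
\end{proof}

\end{document}
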